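\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\balpha}{\bm{\alpha}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{Sobolev Approximation with SiLU Networks:\\ A Short Proof without Multiplication Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof that SiLU networks of constant depth and size $\mathcal{O}(\varepsilon^{-d/n})$ approximate the unit ball of $W^{n,\infty}([-B,B]^d)$ uniformly within $\varepsilon$. Two SiLU neurons approximate the exponential function, and $\exp(-\mathrm{SiLU})$ is a smooth step. A localized Taylor approximant can therefore be written as a sum of exponentials in which every product has become a sum of first-layer neurons. The proof needs no networks for squares, products or monomials, no propagation of errors between hidden layers, and no Jackson theorem. The resulting networks have two hidden layers and weights polynomial in $1/\varepsilon$.
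\end{abstract}

\section{Introduction}
\label{sec1}

Networks with one hidden layer are dense in the continuous functions on a cube \cite{cybenko,hornik}. For functions of $d$ variables with $n$ bounded derivatives, one also wants to know how many parameters an error $\varepsilon$ requires. The benchmark is $\varepsilon^{-d/n}$, an order that cannot be improved if the parameters depend continuously on the function \cite{dhm}. There are two established ways of reaching it.

The first is global. Mhaskar \cite{mhaskar} (see also \cite{pinkus}) obtains a polynomial of high degree from the multivariate Jackson theorem and reproduces it by finite differences of a smooth activation. Ritter \cite{ritter} observed that when the activation imitates $e^t$, as the logistic function does, one can work directly with polynomials in exponentials. In both cases the rate is inherited from the theory of polynomial approximation.

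The second is local. Yarotsky \cite{yarotsky} glued Taylor polynomials with a partition of unity and computed the products with ReLU networks, at the cost of a logarithmic factor. G\"uhring and Raslan \cite{gr} reached constant depth for a broad class of activations, and De Ryck, Lanthaler and Mishra \cite{dlm} used two hidden layers of $\tanh$ neurons. Liu, Wang, Wu and Zhang \cite{lwwz} recently obtained the rate for fully connected networks with smooth activations, including the SiLU function of \cite{elfwing}. These proofs construct approximate multiplications and follow their errors through the network.

Ayena \cite{ayena} takes the local route for SiLU, passing through squares, products, monomials and indicator functions. The main result, \cite[Theorem~8]{ayena}, asserts size $\mathcal{O}(\varepsilon^{-d/n})$ at depth $\mathcal{O}(1)$. Our aim is to prove this theorem, with polynomially bounded weights, from Taylor's formula and two elementary inequalities.

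Section~\ref{sec2} fixes the notation. Section~\ref{sec3} contains the whole proof:
\begin{itemize}
\item Lemma~\ref{lem1} approximates $e^t$ with two neurons.
\item Lemma~\ref{lem2} builds an exact partition of unity from translates of $\exp(-\mathrm{SiLU})$.
\item Theorem~\ref{theo1} combines them with Taylor polynomials in the variables $e^{x_1},\dots,e^{x_d}$.
\end{itemize}
Section~\ref{sec4} compares the argument with earlier ones.

Several ingredients are borrowed. Localized Taylor polynomials are used as in \cite{yarotsky}, and partitions of unity made from differences of sigmoids are standard \cite{cs}. The closure of exponential networks under products is familiar from Stone--Weierstrass arguments \cite{cotter}. Imitating $e^t$ with the activation and passing to exponential polynomials is Ritter's idea \cite{ritter}. What we add is to make the partition of unity exponential as well. This localizes Ritter's idea, and so removes both Jackson's theorem from the first route and multiplication from the second.

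\section{Definitions: SiLU networks and uniform approximation}
\label{sec2}

\paragraph{Networks}
Write $\rho(t)=\mathrm{SiLU}(t)=t/(1+e^{-t})$. A SiLU network with two hidden layers is a map
\[
A_3\circ\rho\circ A_2\circ\rho\circ A_1:\mathbb{R}^d\to\mathbb{R},
\]
where the $A_i$ are affine and $\rho$ acts on each coordinate. Its \emph{size} is the number of neurons plus the number of nonzero weights and biases. The formula for $\rho$ gives
\begin{equation}
\label{eq:basic}
\rho(t)-\rho(-t)=t\quad(t\in\mathbb{R}),
\qquad
0\le-\rho(-t)\le te^{-t}\le e^{-t/2}\quad(t\ge0).
\end{equation}
In particular, $\rho\ge-1$.

\paragraph{Target functions}
Fix integers $d,n\ge1$ and a real $B>0$, and let $\Omega=[-B,B]^d$. The class $\mathcal{F}_{n,d}$ consists of the functions whose weak derivatives satisfy $\|D^{\balpha}f\|_{L^\infty(\Omega)}\le1$ for $|\balpha|\le n$. We identify $f$ with its continuous representative. Since $\Omega$ is convex, $f$ is of class $C^{n-1}$, and its derivatives of order less than $n$ are $1$-Lipschitz for the $\ell^1$ norm (mollify and integrate along segments).

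\medskip
\noindent\textbf{Convention.} The symbol $|\cdot|$ denotes the $\ell^1$ norm, and $e^{\bx}$ and $\ln\by$ are taken coordinatewise. The letter $C$ denotes constants that depend only on $d$, $n$ and $B$ and may change from line to line.

\section{Theoretical results: Sobolev approximation through exponentials}
\label{sec3}

\subsection{The only building block: Approximating the exponential function}

Far to the left, $\rho(z)$ is close to $ze^z$. A second neuron removes the factor $z$.

\begin{lem}
\label{lem1}
For $k\ge0$, let $E_k(t)=e^k\rho(t-k)-e^{k+1}\rho(t-k-1)$. Then
\[
|E_k(t)-e^t|\le(2|t|+3)\,e^{2t}\,e^{-k/2}\qquad(t\in\mathbb{R}).
\]
\end{lem}

\begin{proof}
We have $|\rho(z)-ze^z|=|z|e^{2z}/(1+e^z)\le|z|e^{2z}$. Since $ze^z-e\,(z-1)e^{z-1}=e^z$, it follows that
\[
|\rho(z)-e\,\rho(z-1)-e^z|\le(2|z|+1)e^{2z}.
\]
Put $z=t-k$, multiply by $e^k$, and use $ke^{-k}\le e^{-k/2}$.
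\end{proof}

\subsection{A partition of unity via exponentiation}

The function $e^{-\rho(t)}$ tends to $1$ at $-\infty$ and to $0$ at $+\infty$, so differences of its translates are bumps. For an integer $M\ge1$, set
\[
s_{-M-1}=0,\qquad s_m(t)=e^{-\rho(t-m)}\quad(m=-M,\dots,M-1),\qquad s_M=1,
\]
and let $\varphi_j=s_j-s_{j-1}$ for $j=-M,\dots,M$.

\begin{lem}
\label{lem2}
We have $\sum_{j=-M}^M\varphi_j=1$, and $|\varphi_j(t)|\le10\,e^{-|t-j|/2}$ for $|t|\le M$.
\end{lem}

\begin{proof}
The sum telescopes. By \eqref{eq:basic}, we have $|e^{-\rho(z)}-1|\le2e^{-|z|/2}$ for $z\le0$, and $e^{-\rho(z)}\le e^{1-z}$ for $z>0$. Hence
\[
|s_m(t)-\mathbf{1}_{\{t\le m\}}|\le3e^{-|t-m|/2}\qquad(|t|\le M).
\]
This includes $m=-M-1$ and $m=M$, for which the left side is zero. Subtracting the cases $m=j$ and $m=j-1$ gives
\[
|\varphi_j(t)|\le\mathbf{1}_{\{j-1<t\le j\}}+(3+3\sqrt e\,)e^{-|t-j|/2}\le10\,e^{-|t-j|/2}.\qedhere
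\]
\end{proof}

\subsection{Approximation of Sobolev functions}

The following statement contains \cite[Theorem~8]{ayena}.

\begin{theo}
\label{theo1}
For every $f\in\mathcal{F}_{n,d}$ and $\varepsilon\in(0,1)$, there is a SiLU network $\widetilde f$ with two hidden layers such that
\[
\sup_{\bx\in\Omega}|f(\bx)-\widetilde f(\bx)|\le\varepsilon,
\qquad
\operatorname{size}(\widetilde f)\le C\varepsilon^{-d/n}.
\]
Its weights and biases are at most $C\varepsilon^{-2(n+d)/n}$ in absolute value, and only the output weights depend on $f$.
\end{theo}

\begin{proof}
We expand $f$ locally, glue the expansions, and read the result as a network.

\medskip
\noindent\emph{Step 1: Taylor's formula in the variables $e^{x_i}$.}
Let $g(\by)=f(\ln\by)$ on the cube $[e^{-B},e^B]^d$. By the chain rule, the derivatives of $g$ of order less than $n$ are bounded by $C$ and are $C$-Lipschitz. For $\bc\in\Omega$, the Taylor polynomial of $g$ of degree $n-1$ at $e^{\bc}$ is therefore within $C|\by-e^{\bc}|^n$ of $g(\by)$, and its coefficients in the monomials $\by^{\balpha}$ are bounded by $C$. Substituting $\by=e^{\bx}$, we obtain
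\begin{equation}
\label{eq:taylor}
T_{\bc}(\bx)=\sum_{|\balpha|<n}a_{\bc,\balpha}\,e^{\balpha\cdot\bx},
\qquad |a_{\bc,\balpha}|\le C,
\qquad |f(\bx)-T_{\bc}(\bx)|\le C|\bx-\bc|^n\quad(\bx\in\Omega).
\end{equation}

\medskip
\noindent\emph{Step 2: Gluing.}
Let $M\ge1$ be an integer, put $h=B/M$, and define
\begin{equation}
\label{eq:F}
F(\bx)=\sum_{\bj\in\{-M,\dots,M\}^d}T_{h\bj}(\bx)\prod_{i=1}^d\varphi_{j_i}(x_i/h).
\end{equation}
The products sum to $1$. Thus Lemma~\ref{lem2} and \eqref{eq:taylor} give, for $\bx\in\Omega$,
\begin{equation}
\label{eq:glue}
|f(\bx)-F(\bx)|\le Ch^n\sum_{\bj\in\mathbb{Z}^d}|\bx/h-\bj|^n\,e^{-|\bx/h-\bj|/2}\le CM^{-n}.
\end{equation}
The series is bounded uniformly in $\bx/h$, because $r^ne^{-r/2}\le Ce^{-r/4}$ reduces it to a product of $d$ two-sided geometric series.

\medskip
\noindent\emph{Step 3: The network.}
Insert $\varphi_j=s_j-s_{j-1}$ and the formula for $T_{h\bj}$ into \eqref{eq:F}, and multiply out. Each $s_m$ is $0$, $1$ or an exponential. Consequently
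\[
F=\sum_{\nu=1}^N a_\nu e^{u_\nu},\qquad N\le(2n)^d(2M+1)^d,\qquad|a_\nu|\le C,
\]
where the exponents $u_\nu$ do not depend on $f$ and each has the form
\[
\balpha\cdot\bx-\sum_{i\in I}\rho(x_i/h-m_i),
\qquad|\balpha|<n,\quad I\subseteq\{1,\dots,d\},\quad m_i\in\{-M,\dots,M-1\}.
\]
Define
\[
\widetilde f=\sum_{\nu=1}^Na_\nu E_k(u_\nu),\qquad k=2(n+d)\ln M.
\]

This is a SiLU network. Its first hidden layer consists of the $2d(M+1)$ neurons $\rho(\pm x_i)$ and $\rho(x_i/h-m)$, $-M\le m<M$. Since $x_i=\rho(x_i)-\rho(-x_i)$, each $u_\nu$ is exactly a linear combination of at most $3d$ of them, with coefficients bounded by $n$. The second hidden layer consists of the $2N$ neurons $\rho(u_\nu-k)$ and $\rho(u_\nu-k-1)$, with output weights $a_\nu e^k$ and $-a_\nu e^{k+1}$. So the size is at most $CM^d$, and all parameters are bounded by $CM^{2(n+d)}$.

On $\Omega$ we have $u_\nu\le nB+d$, and $(2|t|+3)e^{2t}\le C$ on the whole half-line $t\le nB+d$. Lemma~\ref{lem1} therefore gives
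\[
|F-\widetilde f|\le CM^de^{-k/2}=CM^{-n}\qquad\text{on }\Omega.
\]
Together with \eqref{eq:glue}, this yields $|f-\widetilde f|\le C_0M^{-n}$ on $\Omega$ for some $C_0=C_0(d,n,B)\ge1$. Take $M=\lceil(C_0/\varepsilon)^{1/n}\rceil$.
\end{proof}

\begin{rem}
The squaring and product networks of \cite[Theorems~1 and~2]{ayena} were not needed, but their rates also follow quickly. From $\rho(t)+\rho(-t)=t\tanh(t/2)$ and $|\tanh v-v|\le|v|^3/3$ we get
\[
\bigl|2\delta^{-2}\bigl(\rho(\delta x)+\rho(-\delta x)\bigr)-x^2\bigr|\le\delta^2x^4/12\qquad(\delta>0).
\]
For $\delta=\beta^k$ with $0<\beta<1$, this is Ayena's squaring network with zero shift, and its error is $\mathcal{O}(\beta^{2k})$ on bounded intervals. The identity $4xy=(x+y)^2-(x-y)^2$ then gives the product with four neurons.
\end{rem}

\section{Discussion}
\label{sec4}

\subsection{Comparison with earlier proofs}

\paragraph{Local constructions}
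The proofs in \cite{ayena,dlm,gr,lwwz} build separate networks for monomials, for localizing functions and for products, and then estimate the error of their composition. Here the identity $e^ue^v=e^{u+v}$ performs every multiplication exactly, inside the affine map between the two hidden layers. The first layer makes no error, and the bumps sum exactly to $1$. The only difference between $F$ and the network is the replacement of $\exp$ by $E_k$ just before the output, so no error has to be carried through a further nonlinearity.

The proof also avoids a difficulty in \cite{ayena}. Proposition~1 there asserts that SiLU networks approximate the indicator function of an interval uniformly on $\mathbb{R}$, and these networks replace indicator functions in the proof of Theorem~8. That proposition cannot hold as stated, since a continuous function is at uniform distance at least $1/2$ from such an indicator. Lemma~\ref{lem2} only asks the bumps to decay, and Theorem~\ref{theo1} confirms the conclusion of Theorem~8.

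\paragraph{Global constructions}
The arguments of \cite{mhaskar,pinkus,ritter} use a single hidden layer and are brief once the rate of polynomial approximation is granted. That input, however, is where the exponent $d/n$ comes from. Its usual proof passes to periodic functions, constructs and estimates a trigonometric kernel of order $n$, and returns to algebraic polynomials. Mhaskar's method also needs finite differences of unbounded order, at a point where no derivative of the activation vanishes. None of this occurs above. Moreover, the global arguments use polynomials whose degree grows like a power of $1/\varepsilon$, and they do not provide polynomial bounds on the weights. In \eqref{eq:taylor} the degree stays below $n$, so the weight bound needs no further work.

\subsection{Scope of the construction}

As in \cite{ayena}, the large weights are exponential in a parameter $k=\mathcal{O}(\ln(1/\varepsilon))$, and absent connections are not counted in the size. The proof relies on the exponential left tail of SiLU and does not apply as written to GELU. The longer arguments cited above have wider scope in other respects: \cite{dlm,gr} also approximate derivatives, and \cite{lwwz} attains the rate when zero weights are counted too. These refinements are not part of the theorem considered here.

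\section{Conclusion}

Two hidden layers of SiLU neurons approximate $\mathcal{F}_{n,d}$ within $\varepsilon$ using $\mathcal{O}(\varepsilon^{-d/n})$ parameters of polynomial magnitude. Once the Taylor polynomials and the partition of unity are both written with exponentials, the first layer supplies the exponents and the second exponentiates them. The only function the network has to imitate is $e^t$.

\end{document}
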